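# The Number of Objectives and the Structure of the Pareto Solution Set for Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which sets are Pareto solution sets of piecewise linear problems with $m$ objectives, ordered componentwise. For $m\ne2$, a nonempty finite union of semiclosed polyhedra occurs iff $m$ repetitions of the operation $A\mapsto\operatorname{cl}A\setminus A$ reduce it to the empty set. For $m=2$ and a bounded constraint set, it must also have a closed connected component. In these cases, arbitrary continuous objectives yield no further such unions, and the problem can be chosen with the global weak sharp minimum property. For convex piecewise linear problems, the links of the $k$-dimensional faces of the Pareto front are, up to homotopy, exactly the boundary subcomplexes of $(m-1-k)$-dimensional polytopes with at most $m$ facets. The resulting sharp bound on the branching of the front holds for every convex problem with closed upper image.

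**Keywords** Piecewise linear functions · Pareto solution sets · Number of objectives · Polytopes · Global weak sharp minimum

## 1 Introduction

Let $X$ be a normed space. A *polyhedron* in $X$ is an intersection of finitely many closed half-spaces. If open half-spaces are also allowed, we obtain a *semiclosed polyhedron*, and a finite union of such sets is called *semilinear*. A map $f:X\to\mathbb R^m$ is *piecewise linear* iff $X$ is covered by finitely many polyhedra, on each of which $f$ agrees with a continuous affine map.

Inequalities between vectors are understood componentwise, and $y$ *dominates* $z$ iff $y\le z$ and $y\ne z$. Given a polyhedron $D\subset X$, consider the problem with $m$ objectives

$$\text{(P)}\qquad \min\,\big(f_1(x),\dots,f_m(x)\big),\qquad\text{s.t.}\quad x\in D.$$

Its *Pareto solution set* $S$ consists of those $x\in D$ for which no point of $f(D)$ dominates $f(x)$. Its *weak Pareto solution set* $S_w$ consists of those $x\in D$ for which no $y\in f(D)$ satisfies $y<f(x)$. We call $E:=f(S)$ the *Pareto front* and $Q:=f(D)+\mathbb R^m_+$ the *upper image*. The problem is *convex* iff every $f_i$ is convex on $D$.

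For linear problems, the structure of $S$ goes back to Arrow, Barankin and Blackwell [1]. Following work of Zheng and Yang [2] on $S_w$, Yang and Yen [3] proved that $S$ is semilinear whenever $f$ is piecewise linear. In the convex case, they showed that $S$ is a finite union of polyhedra connected by line segments. Extensions to discontinuous objectives and to infinite-dimensional image spaces appear in [4, 5]. For convex sets, contractibility of the front was proved by Peleg [6]; see also [7]. These conclusions are necessary conditions on a Pareto set, and they read the same for three objectives as for a thousand.

The number of objectives has been studied from other directions. Gal and Leberling [8] detect redundant linear objectives. Helly-type arguments describe the solutions of a convex problem on $\mathbb R^n$ through its subproblems with $n+1$ objectives [9, 10]. Gebken and Peitz [11] construct objectives whose Pareto critical set contains given data. These results do not determine how many objectives a given set requires.

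Weak sharp minima were introduced for scalar problems by Burke and Ferris [12]. A global version for the set $S$ of a convex piecewise linear problem was obtained in [3], and a uniform version is studied in [13]. The property can fail without convexity.

Our aim is to find the restrictions that the number $m$ places on a Pareto set, and to show that they are exact.

In the nonconvex case, we prove a converse of the theorem of Yang and Yen for each $m$, with $D$ bounded when $m=2$. The answer is expressed by the *depth* of $S$, which counts how often missing and retained boundary pieces alternate. Unless the depth is two, it equals the least number of objectives that realize $S$. The lower bound holds for all continuous objectives, and it is attained by piecewise linear ones.

In the convex case, $m$ restricts the way in which the polyhedra meet. We determine all local homotopy types of the front, for every $m$ and along faces of every dimension. It follows, for example, that a convex front with $m\ge3$ objectives can have $m$ branches at a point and $\lfloor m^2/4\rfloor$ sheets along a curve, but no more. These bounds need only a closed convex upper image. Our results in the convex case are local; we do not give a global characterization there.

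As in [3], we work mainly in the image space. Several tools are borrowed. The chain of sets defining the depth is the classical difference chain of Hausdorff [14], and our lower bound rests on Lebesgue's covering theorem [15]. The correspondence between faces and sets of weights is the usual geometric duality [16]. The simplicial complex used in Theorem 2.4 is a continuous analogue of the Koszul simplicial complex of a monomial ideal [17].

Section 2 treats the nonconvex case and then the convex case. Section 3 shows that our nonconvex realizations have the global weak sharp minimum property, and derives a sharp theorem on reducing the number of objectives.

## 2 Structure of Pareto Sets with $m$ Objectives

We write $e_1,\dots,e_m$ for the unit vectors of $\mathbb R^m$, $e$ for their sum, and $[t]_+:=\max\{t,0\}$. Relative interiors and boundaries are denoted by $\operatorname{ri}$ and $\operatorname{rbd}$. Coordinate spaces carry the maximum norm, so the distance to a nonempty finite union of polyhedra in $\mathbb R^n$ is piecewise linear.

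### 2.1 Nonconvex Case

For a nonempty semilinear set $S$, put

$$R_1:=S,\qquad R_{j+1}:=\operatorname{cl}R_j\setminus R_j,\qquad F_j:=\operatorname{cl}R_j .$$

The *depth* $\rho(S)$ is the number of nonempty sets $R_j$. Thus $\rho(S)=1$ iff $S$ is closed, and $\rho(S)\le2$ iff $S$ is open in its closure.

**Theorem 2.1** *Let $S\subset D$ be a nonempty semilinear set and let $m\ne2$. The following are equivalent:*

(a) *$S$ is the Pareto solution set of* (P) *for some continuous $f:D\to\mathbb R^m$;*

(b) *$S$ is the Pareto solution set of* (P) *for some piecewise linear $f:X\to\mathbb R^m$;*

(c) *$\rho(S)\le m$.*

*The implication* (a)$\Rightarrow$(c) *also holds for $m=2$.*

Two lemmas are needed. The *level* of a point $x\in F_1$ is the largest $j$ with $x\in F_j$.

**Lemma 2.1** *Let $S\subset\mathbb R^n$ be nonempty and semilinear, and let $\rho=\rho(S)$.*

(i) *Each $F_j$ is a finite union of polyhedra, and $\rho\le\dim S+1$.*

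(ii) *A point of $F_1$ belongs to $S$ iff its level is odd.*

(iii) *There is a simplex $\sigma\subset F_1$ with vertices $x^1,\dots,x^\rho$ such that the level of a convex combination $\sum t_jx^j$ is the first index $j$ with $t_j>0$.*

*Proof* The hyperplanes occurring in a description of $S$ divide $\mathbb R^n$ into finitely many relatively open convex cells. The closure of a cell is the union of that cell and cells of smaller dimension. Hence $R_j$ and $F_j$ are unions of cells, and $\dim R_{j+1}<\dim R_j$ for $j\le\rho$. This gives (i).

By induction, $R_j=F_j\cap S$ for odd $j$ and $R_j=F_j\setminus S$ for even $j$. Since $F_j\setminus F_{j+1}\subset R_j$, we obtain (ii).

Starting from $j=\rho$, choose cells $C_j\subset R_j$ with $C_{j+1}\subset\operatorname{cl}C_j$. If $C_j\subset F_{j+1}$, then $C_j\subset F_{j+1}\setminus R_{j+1}=R_{j+2}$, so $C_{j+1}\subset F_{j+2}$. Continuing, we would get $C_\rho\subset F_{\rho+1}=\emptyset$. Thus all points of $C_j$ have level $j$.

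Take $x^j\in C_j$. These points are affinely independent, because $C_j$ misses the affine hull of $C_{j+1}$. A convex combination whose first positive coefficient is $t_j$ lies in $C_j$. This proves (iii). □

The next lemma solves a model problem. For $w\in\mathbb R^{\rho-1}_+$, let $\ell(w)$ be the first index $j$ with $w_j>0$, and put $\ell(0):=\rho$.

**Lemma 2.2** *Let $\rho\ge2$, $m\ge\max\{\rho,3\}$, $r:=\rho-1$, and $\Omega:=\{w\in\mathbb R^r_+:\sum w_i\le2\}$. There is a piecewise linear map $g:\mathbb R^r_+\to\mathbb R^m$ with $g(\mathbb R_+^r)=g(\Omega)$, such that $g(w)$ is dominated by a value of $g$ iff $\ell(w)$ is even.*

*Proof* *Step 1. Construction.* Put $W_i:=w_1+\dots+w_i$, and let $J$ be the set of even integers in $[2,r]$. For $j\in J$ and a constant $K>0$, define

$$\tau_j(w):=K\big(|w_1-jw_2|+w_3+\dots+w_j\big),\qquad U_j:=\{w\in\mathbb R^r_+:\tau_j(w)<2W_j\}.$$

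On $U_j$, the vector $(w_1,w_2)/W_j$ is within $O(1/K)$ of $(j,1)/(j+1)$. Fix $K$ so large that $w_1,w_2>0$ and $|w_1/w_2-j|<1$ on every $U_j$. The sets $U_j$ are then pairwise disjoint. Let

$$a_i:=\min\Big\{W_i,\ \min_{j\in J,\,j\ge i}[\tau_j-W_j]_+\Big\},\qquad b_j:=[W_j-\tau_j]_+,$$

where an empty minimum is $+\infty$, and put

$$g_0(w):=\sum_{i=1}^r a_i(e_{i+1}-e_i)+\sum_{j\in J}b_j\big(\tfrac12e_{j+1}-e_j\big).$$

To describe the values of $g_0$, set $A_\rho:=\{0\}$ and

$$A_j:=\Big\{\sum_{i=j}^r\alpha_i(e_{i+1}-e_i):\ \alpha_j>0,\ \alpha_i\ge0\Big\}\quad(1\le j\le r),$$

$$B_j:=\Big\{\beta\big(\tfrac12e_{j+1}-e_j\big)+\sum_{i=j+1}^r\alpha_i(e_{i+1}-e_i):\ \beta>0,\ \alpha_i\ge0\Big\}\quad(j\in J).$$

If $w\notin U_j$, then $b_j=0$ and $\tau_j-W_j\ge W_i$ for all $i\le j$. This leaves two possibilities.

- If $w$ lies in no $U_j$, then $a_i=W_i$ for all $i$, and $g_0(w)\in A_{\ell(w)}$.
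- If $w\in U_j$, then $\ell(w)=1$ and $a_i=W_i$ for $i>j$. The value $g_0(w)$ lies in $A_1$, $A_{j+1}$ or $B_j$, according as $\tau_j>W_j$, $\tau_j=W_j$ or $\tau_j<W_j$.

Let $\hat w$ be the vector with partial sums $\min\{W_i,1\}$. Then $\ell(\hat w)=\ell(w)$, and $g_0(\hat w)=e_\rho-e_1$ whenever $w_1\ge1$. For odd $\rho$, put $g(w):=g_0(\hat w)$.

For even $\rho$, let $\Gamma:[1,2]\to\mathbb R^m$ be a piecewise linear parametrization of the broken line with consecutive vertices

$$e_\rho-e_1,\qquad -e_1+3e_2-2e_m,\qquad 2e_1-2e_m,\qquad -e_m .$$

Put $g(w):=g_0(\hat w)$ if $w_1\le1$, and $g(w):=\Gamma(\min\{w_1,2\})$ if $w_1\ge1$. In both cases, $g$ is piecewise linear and takes all its values on $\Omega$.

*Step 2. Suppose that $j:=\ell(w)$ is even.* If $j=\rho$, then $g(w)=0$ is dominated by $\Gamma(2)=-e_m$. If $j\le r$, we may assume that $w=\hat w$. Replace the first $j$ coordinates of $w$ by

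$$\frac{W_j}{j+1}\,(j,1,0,\dots,0),$$

and call the result $w'$. Then $\tau_j(w')=0$ and $g(w')=g(w)-\frac12W_je_{j+1}$, which dominates $g(w)$.

*Step 3. Suppose that $\ell(w)$ is odd.* Then $p:=g(w)$ lies in some $A_i$ with $i$ odd, in some $B_i$, or on the broken line. Assume that a value $q$ of $g$ dominates $p$.

The coordinate sum $s$ vanishes on every $A_i$ and on the first two segments of the broken line. It is negative on every $B_i$ and on the remaining part

$$\Gamma_0:=\{2te_1-(1+t)e_m:0\le t<1\}.$$

Since $s(q)<s(p)\le0$, the point $q$ lies in $\Gamma_0$ or in some $B_j$. In particular, $q_1\ge0$ and $q_m>-2$. Hence $p$ lies neither on the first segment, where $p_1=-1$, nor on the second, where $p_m=-2$.

Let $q\in\Gamma_0$. Then $\rho$ is even, and $p_1,\dots,p_{m-1}\ge0$. Points of $A_i$ or $B_i$ with $i\le r$ have a negative $i$th coordinate, so $p\in\Gamma_0$. But distinct points of $\Gamma_0$ are incomparable.

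Let $q\in B_j$, with coefficient $\beta$. Since $q_m\ge0$, we have $p\notin\Gamma_0$, so $p$ lies in some $A_i$ or $B_i$. If $i<j$, then $p_i<0=q_i$. If $i>j$, then

$$\sum_{h>j}p_h=s(p)\le0<\beta/2=\sum_{h>j}q_h .$$

Thus $i=j$, which is even, and $p\in B_j$ with some coefficient $\beta'$. Comparing the $j$th coordinates gives $\beta'\le\beta$. Comparing the sums over $h>j$ gives $\beta'\ge\beta$. Hence $s(p)=s(q)$, a contradiction. □

*Proof of Theorem 2.1* Only finitely many functionals are needed to describe $D$ and $S$. We may therefore identify $X$ with a topological direct sum $X_0\times\mathbb R^n$ in which $D=X_0\times D'$ and $S=X_0\times S'$. Clearly, $\rho:=\rho(S)=\rho(S')$. Let $\sigma\subset\{0\}\times\mathbb R^n$ be given by Lemma 2.1, and put $r:=\rho-1$. The implication (b)$\Rightarrow$(a) is immediate.

**Claim 2.1** *For every $m$,* (a) *implies* (c).

Let $\pi:\mathbb R^m\to\mathbb R^{m-1}$ be linear with kernel $\mathbb Re$. No two points $y,z\in\operatorname{cl}f(S)$ satisfy $y<z$, so $\pi$ is injective on $f(\operatorname{cl}S)$. Define

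$$\psi(w):=\pi f\Big(x^\rho+\sum_{j=1}^r w_j(x^j-x^\rho)\Big),\qquad w\in[0,1/\rho]^r .$$

Two feasible points with the same value of $f$ are both in $S$ or both outside it. By Lemma 2.1,

$$\psi(w)\ne\psi(w')\quad\text{whenever }\ell(w)-\ell(w')\text{ is odd}.\tag{1}$$

For $j=\rho,\dots,1$, we construct a box

$$\Pi_j=\{0\}^{j-1}\times\prod_{i=j}^r[\alpha_i,\beta_i],\qquad 0<\alpha_i<\beta_i\le1/\rho,$$

in which opposite facets have disjoint images under $\psi$. Start with $\Pi_\rho=\{0\}$.

Given $\Pi_{j+1}$, let its $j$th coordinate range over $[0,\beta_j]$. For small $\beta_j$, uniform continuity keeps the images of opposite facets disjoint in all directions $i>j$. On the two new facets $w_j=0$ and $w_j=\beta_j$, the function $\ell$ equals $j+1$ and $j$, respectively. By (1), their images are disjoint compact sets. They remain disjoint when $0$ is replaced by a small $\alpha_j>0$. This defines $\Pi_j$.

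The compact set $\psi(\Pi_1)\subset\mathbb R^{m-1}$ has finite covers by closed sets of arbitrarily small diameter in which every point belongs to at most $m$ sets. Pulling back a sufficiently fine cover gives a closed cover of $\Pi_1$ with no member meeting two opposite facets. Lebesgue's covering theorem [15, Chap. IV] states that, in any such finite cover of an $r$-dimensional box, some point belongs to $r+1$ members. Hence $\rho=r+1\le m$.

**Claim 2.2** *For $m\ne2$,* (c) *implies* (b).

Our objectives will not depend on the factor $X_0$, so assume $X=\mathbb R^n$. If $\rho=1$, take $f(x):=d(x,S)e$.

Otherwise $m\ge\max\{\rho,3\}$, and Lemma 2.2 provides a map $g$. Extend the barycentric coordinates $t_j$ of $\sigma$ to affine functions on $\mathbb R^n$. For $j\le r$, put

$$w_j(x):=\min\{c\,d(x,F_{j+1}),\ 2|t_j(x)|+d(x,\sigma)\}.$$

Triangulate $\sigma$ so that every $d(\cdot,F_{j+1})$ is affine on each simplex. At a vertex with $t_j>0$, this distance is positive by Lemma 2.1(iii). Thus, for large $c$, we have $w_j=2t_j$ on $\sigma$, and $w(\sigma)=\Omega$.

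If $x\in F_1$ has level $j$, then $w_i(x)=0$ for $i<j$. If also $j\le r$, then $w_j(x)>0$; for $x\in\sigma$ this follows from Lemma 2.1(iii). Hence $\ell(w(x))=j$. Define

$$f(x):=g(w(x))+d(x,F_1)\,e.\tag{2}$$

Every value of $g$ is attained by $f$ on $\sigma\subset D$. So points outside $F_1$ and points of even level are not Pareto solutions. If $x$ has odd level and $f(x')$ dominated $f(x)$, then $g(w(x'))$ would dominate $g(w(x))$, contrary to Lemma 2.2. By Lemma 2.1(ii), the Pareto solution set is $S$. □

For $X=\mathbb R^n$, the proof uses only that $D$ is closed and contains $S$. By semialgebraic triangulation [18, Chap. 9], the equivalence of (a) and (c) for $m\neq2$ therefore holds for every nonempty semialgebraic subset of a compact semialgebraic set $D$. The objectives can then be chosen continuous and semialgebraic.

Two objectives impose one more condition.

**Theorem 2.2** *Let $D\subset\mathbb R^n$ be bounded, let $S\subset D$ be nonempty and semilinear, and let $m=2$. Each of the statements* (a) *and* (b) *of Theorem 2.1 holds iff $\rho(S)\le2$ and some connected component of $S$ is closed.*

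*Proof* Assume (a). Then $\rho(S)\le2$ by Claim 2.1. Since $f(D)$ is compact, each of its points lies above a point of $E$. The set $E$ has finitely many components, because $S$ does. Their projections to the first axis are disjoint intervals, which we order from left to right. The two lexicographic minima of $f(D)$ show that the first component has a leftmost point and the last has a rightmost point.

Suppose that a component $E'$ has no rightmost point. Then

$$p:=\big(\sup_{E'}y_1,\ \inf_{E'}y_2\big)\in\operatorname{cl}E'\subset f(D).$$

Choose $q\in E$ with $q\le p$. For every $y\in E'$ we have $q_2<y_2$, and hence $q_1>y_1$. It follows that $q_1=p_1$, so $q$ is the leftmost point of the next component.

Consequently, the first component that has a rightmost point also has a leftmost point. This component is the graph of a decreasing function from a compact interval onto an interval, so it is compact. Its preimage in $D$ is compact and is a union of components of $S$. These components are closed.

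Conversely, let $K$ be a closed component of $S$. If $\rho(S)=1$, take $f(x):=d(x,S)e$. If $\rho(S)=2$, put $A:=\operatorname{cl}(S\setminus K)$. Then $F_1$ is the disjoint union of the compact sets $A$ and $K$, and $F_2\subset A$. Choose $c$ so that both

$$v(x):=\min\{1,c\,d(x,F_2)\},\qquad t(x):=\min\{1,c\,d(x,A)\}$$

equal $1$ on $K$. The map $\varphi:=(v-2t,\,t-v)$ equals $(-1,0)$ on $K$, equals $0$ on $F_2$, and equals $(v,-v)$ with $v>0$ on $S\setminus K$. Its Pareto solution set on $F_1$ is thus $S$. Let $\kappa$ be a Lipschitz constant of $\varphi$, and put

$$f(x):=\varphi(x)+(\kappa+1)\,d(x,F_1)\,e.\tag{3}$$

If $x'\in F_1$ is nearest to $x$, then $f(x)\ge f(x')+d(x,F_1)e$. Hence the Pareto solution set of $f$ on $D$ is $S$, and (b) holds. □

*Example 2.1* Let $D=[0,1]^n$ and $S=\{w\in D:\ell(w)\text{ is odd}\}$, where $\ell(0)=n+1$. Here $F_j=\{w\in D:w_1=\dots=w_{j-1}=0\}$ for $j\le n+1$, and $\rho(S)=n+1$. For $n\ge2$, exactly $n+1$ objectives are needed.

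For $n=1$, the set $S=\,]0,1]$ has no closed component and needs three objectives. This explains why the nonclosed solution set $[0,\frac14[\,\cup\,\{1\}$ in [3, Example 2.1] must have a second component.

### 2.2 Convex Case

Let (P) be convex and piecewise linear, with $S\neq\emptyset$. Then $Q$ is a polyhedron [3], and $E$ is its set of nondominated points. Let $\Lambda:=\{\lambda\in\mathbb R^m_+:\sum\lambda_i=1\}$. For a nonempty proper face $G$ of $Q$, put

$$N(G):=\{\lambda\in\Lambda:\langle\lambda,z-y\rangle\ge0\ \ \forall y\in G,\ \forall z\in Q\}.\tag{4}$$

This is a polytope of dimension $m-1-\dim G$. We call $G$ a *Pareto face* iff $N(G)$ meets $\operatorname{ri}\Lambda$. The front is the union of the Pareto faces [19, Chap. 4, Theorem 3.3].

Let $G$ be a Pareto face of dimension $k$. The tangent cone of $Q$ along $G$, modulo the directions of $G$, is a cone over a polytope. The nonempty faces of this polytope correspond to the faces of $Q$ that strictly contain $G$. The union of those that correspond to Pareto faces is the *link* $L$ of $G$. Near a point of $\operatorname{ri}G$, the front is homeomorphic to $\mathbb R^k\times c(L)$. Here $c(L)$ is the open cone over $L$, and $c(\emptyset)$ is a point.

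For $0\le k\le m-1$, let $\mathcal Z(m,k)$ be the class of all unions, possibly empty, of proper faces of a polytope that has dimension $m-1-k$ and at most $m$ facets. Thus $\mathcal Z(m,0)$ consists of the simplicial complexes with at most $m$ vertices, other than the full $(m-1)$-simplex.

**Theorem 2.3** *Let $0\le k\le m-1$.*

(a) *For a convex piecewise linear problem with $m$ objectives, the link of every $k$-dimensional Pareto face is homotopy equivalent to a member of $\mathcal Z(m,k)$.*

(b) *Every $Z\in\mathcal Z(m,k)$ is homeomorphic to the link of a $k$-dimensional Pareto face of a linear problem with $m$ objectives. The problem can be chosen so that $S$ and $E$ are both homeomorphic to $\mathbb R^k\times c(Z)$.*

For a nonempty closed convex subset $N$ of a polytope $P$, let $Z(P,N)$ be the union of the faces of $P$ that are disjoint from $N$. The *order complex* of a family of faces has the chains of that family as its simplices.

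**Lemma 2.3** (i) *For any family of nonempty faces of a polytope, the union of their relative interiors is homotopy equivalent to the order complex of the family.*

(ii) *Both $P\setminus N$ and $(\operatorname{rbd}P)\setminus N$ are homotopy equivalent to $Z(P,N)$.*

*Proof* (i) In the barycentric subdivision, the union consists of the open simplices whose largest face belongs to the family. Decrease to zero the coordinates of all vertices outside the family, and renormalize. This is a deformation retraction onto the order complex.

(ii) Let a face $F$ of $P$ contain a point $a\in N$, and let $F_a$ be the union of the faces of $F$ not containing $a$. Move points away from $a$ along rays until they reach $F_a$. By convexity, points outside $N$ stay outside $N$. Boundary points stay in the boundary. Thus both $F\setminus N$ and $(\operatorname{rbd}F)\setminus N$ deformation retract onto $F_a\setminus N$.

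The inclusion $(\operatorname{rbd}F)\setminus N\subset F\setminus N$ is therefore a homotopy equivalence. Since the pair is triangulable, the smaller set is a strong deformation retract of the larger one. Apply these retractions to the faces meeting $N$, in order of decreasing dimension. The first gives $(\operatorname{rbd}P)\setminus N$, and the last gives $Z(P,N)$. □

*Proof of Theorem 2.3* If $k=m-1$, the link is empty, and (b) is realized by the identity map on a half-space with a strictly positive inner normal. So let $d:=m-1-k\ge1$.

(a) Put $N:=N(G)$ and $P:=\Lambda\cap\operatorname{aff}N$. The polytope $P$ has dimension $d$ and at most $m$ facets. Since $N$ meets $\operatorname{ri}\Lambda$, we have $\operatorname{ri}P=P\cap\operatorname{ri}\Lambda$.

The map $G'\mapsto N(G')$ is an order-reversing bijection from the Pareto faces strictly containing $G$ to the proper faces of $N$ that meet $\operatorname{ri}P$. By Lemma 2.3(i), applied to both families, the link is homotopy equivalent to

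$$A:=\operatorname{rbd}N\cap\operatorname{ri}P .$$

Fix $o\in\operatorname{ri}N\subset\operatorname{ri}P$. A ray from $o$ meets $P\setminus N$ iff it leaves $N$ at a point of $A$. Radial projection from $o$ therefore maps $A$ homeomorphically onto $(\operatorname{rbd}P)\setminus N$. By Lemma 2.3(ii), the link is homotopy equivalent to $Z(P,N)\in\mathcal Z(m,k)$.

(b) Let $Z$ be a union of proper faces of a $d$-dimensional polytope $P=\{p:h_i(p)\ge0,\ i=1,\dots,m\}$, where facet inequalities may be repeated. Since $P$ is bounded, the affine functions $h_i$ can be multiplied by positive numbers so that $\sum h_i=1$. The map $(h_1,\dots,h_m)$ identifies $P$ with a section of $\Lambda$ that meets $\operatorname{ri}\Lambda$.

Let $P^\circ$ be the polar of $P$ in its affine hull, with an interior point as origin. The faces contained in $Z$ correspond to a family $\mathcal U$ of proper faces of $P^\circ$, closed under passing to larger proper faces.

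Treat the faces $F\in\mathcal U$ in order of decreasing dimension. At each stage, adjoin a vertex $v_F=(1+\varepsilon_F)p_F$, with $p_F\in\operatorname{ri}F$ and $\varepsilon_F>0$ sufficiently small. This performs a stellar subdivision of the boundary complex at $F$ [20]. If $F$ is a vertex, it becomes an interior point. The proper faces of the resulting polytope $P'\supset P^\circ$ are

$$\operatorname{conv}\big(H\cup\{v_{F^1},\dots,v_{F^s}\}\big),\qquad H\subsetneq F^1\subsetneq\dots\subsetneq F^s,\tag{5}$$

where $s\ge0$, all $F^i\in\mathcal U$, and $H\notin\mathcal U$ is a proper face of $P^\circ$, possibly empty.

Put $N:=(P')^\circ\subset P$. A nonempty proper face of $N$ lies in a facet of $P$ iff its dual face (5) contains a vertex of $P^\circ$, that is, iff $H\ne\emptyset$. Hence the proper faces of $N$ meeting $\operatorname{ri}P$ correspond, in reverse order, to the nonempty chains in $\mathcal U$.

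Take $X=\mathbb R^m$, let $f$ be the identity, and put

$$D=Q:=\{y:\langle\lambda,y\rangle\ge0\ \ \forall\lambda\in N\}.$$

The lineality space $G$ of this cone has dimension $m-(d+1)=k$, and $N(G)=N$. The link of $G$ is isomorphic to the order complex of $\mathcal U$, which is the barycentric subdivision of $Z$. Since $Q$ is a cone, $S=E$ is homeomorphic to $\mathbb R^k\times c(Z)$. □

The same restrictions hold without piecewise linearity, at least in homology. The next theorem applies, for instance, to continuous convex objectives on any compact convex set.

**Theorem 2.4** *Let $Q=Q+\mathbb R^m_+$ be closed and convex, and let $E$ be its set of nondominated points. Suppose that an open subset of $E$ is homeomorphic to $\mathbb R^k\times c(L)$, where $L$ is a nonempty finite simplicial complex. Then $k\le m-2$, and $L$ has the integral homology of a member of $\mathcal Z(m,k)$. If $k=0$, then $L$ is homotopy equivalent to a member of $\mathcal Z(m,0)$.*

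We use the following known facts.

(F1) The set of nondominated points of a nonempty compact convex subset of $\mathbb R^m$ is contractible [6].

(F2) Let $h:V\to Z$ be continuous, and let $Z$ have a finite open cover. If $h^{-1}(O)\to O$ is a weak homotopy equivalence for every intersection $O$ of one or more members of the cover, then so is $h$ [21, Corollary 4K.2].

(F3) For $1\le k\le m-1$, the boundary points of a closed convex set with nonempty interior in $\mathbb R^m$ whose normal cones have dimension greater than $m-k$ form a set of $k$-dimensional Hausdorff measure zero [22]. A subset of $\mathbb R^m$ homeomorphic to $\mathbb R^k$ has positive $k$-dimensional Hausdorff measure [15, Chap. VII].

*Proof of Theorem 2.4* Projection along $e$ maps $E$ continuously and injectively into $\mathbb R^{m-1}$. Since $E$ contains a $(k+1)$-dimensional cube, $k\le m-2$.

Fix $y\in E$ and define $N:=N(\{y\})$ by (4). This is a nonempty closed convex set. As $y$ is nondominated, $Q$ has no nonzero recession direction in $-\mathbb R^m_+$. Hence all sets $Q\cap(b-\mathbb R^m_+)$ are compact, and every point of $Q$ lies above a point of $E$. For $b=y+\varepsilon e$, these compact sets decrease to $\{y\}$ as $\varepsilon\downarrow0$. So the sets

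$$V_\varepsilon:=\{z\in E:z<y+\varepsilon e\}$$

form a base of neighborhoods of $y$ in $E$.

**Claim 2.3** *Each $V_\varepsilon$ is weakly contractible, and*

$$h(z):=\frac{\big([y_1-z_1]_+,\dots,[y_m-z_m]_+\big)}{\sum_i[y_i-z_i]_+}$$

*defines a weak homotopy equivalence $V_\varepsilon\setminus\{y\}\to Z(\Lambda,N)$.*

Every nonempty set of the form $\{z\in E:z<b\}$ is weakly contractible. Indeed, a nonempty compact subset of it lies in $\{z\in E:z\le b'\}$ for some $b'<b$. The latter set is contractible by (F1), applied to $Q\cap(b'-\mathbb R^m_+)$.

For a nonempty index set $I$, let $\Lambda_I:=\operatorname{conv}\{e_i:i\in I\}$. Separation of convex sets gives

$$\Lambda_I\cap N=\emptyset\iff\exists z\in Q:\ z_i<y_i\ \ \forall i\in I.\tag{6}$$

Every $z\in E\setminus\{y\}$ has a coordinate $z_i<y_i$. Thus $h$ is well defined, and it takes values in $Z(\Lambda,N)$ by (6).

Cover $Z(\Lambda,N)$ by the open sets $\{\lambda_i>0\}$. Their intersection over $i\in I$ is contractible if $\Lambda_I\cap N=\emptyset$, and is empty otherwise. Its preimage is $\{z\in E:z<b\}$, where $b_i=y_i$ for $i\in I$ and $b_i=y_i+\varepsilon$ for $i\notin I$. If $\Lambda_I\cap N=\emptyset$, this preimage is nonempty: move the point $z$ of (6) close to $y$ along a segment, and take a point of $E$ below it. The claim follows from (F2).

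Suppose that $k=0$, and let $y$ be the apex of the cone. Inclusions between punctured conical neighborhoods of $y$ are homotopy equivalences. By Claim 2.3, inclusions between the sets $V_\varepsilon\setminus\{y\}$ are weak homotopy equivalences. Interlacing the two bases shows that the inclusion of a small punctured cone into $V_\varepsilon\setminus\{y\}$ is one as well. By Whitehead's theorem, $L$ is homotopy equivalent to $Z(\Lambda,N)\in\mathcal Z(m,0)$.

Now let $k\ge1$ and $d:=m-1-k$. By (F3), we can choose $y$ in the copy of $\mathbb R^k\times\{\text{apex}\}$ so that $\dim N\le d$. Computing $H_{i+k+1}(E,E\setminus\{y\})$ from the product structure and from Claim 2.3, we obtain

$$\widetilde H_i(L)\cong\widetilde H_{i+k}\big(Z(\Lambda,N)\big).\tag{7}$$

If $N\subset\operatorname{rbd}\Lambda$, then $\Lambda\setminus N$ is star-shaped. By Lemma 2.3(ii) and (7), $L$ has the homology of a point, which belongs to $\mathcal Z(m,k)$.

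Otherwise, choose a $d$-dimensional affine section $P$ of $\Lambda$ containing $N$. It meets $\operatorname{ri}\Lambda$, so $N\cap\operatorname{rbd}P=N\cap\operatorname{rbd}\Lambda$. Apply Alexander duality to this compact set in the spheres $\operatorname{rbd}\Lambda$ and $\operatorname{rbd}P$, whose dimensions differ by $k$. This gives

$$\widetilde H_{i+k}\big((\operatorname{rbd}\Lambda)\setminus N\big)\cong\widetilde H_i\big((\operatorname{rbd}P)\setminus N\big).$$

By Lemma 2.3(ii) and (7), $L$ has the homology of $Z(P,N)\in\mathcal Z(m,k)$. □

We say that $p$ *sheets meet along a $k$-dimensional edge* of $E$ iff an open subset of $E$ is homeomorphic to $\mathbb R^k\times c(L)$, where $L$ consists of $p$ points.

**Corollary 2.1** *Let $0\le k\le m-2$ and $d:=m-1-k$. Among all problems with $m$ objectives and a closed convex upper image, the largest number of sheets that meet along a $k$-dimensional edge of the front is*

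$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.\tag{8}$$

*This number is attained by a linear problem.*

*Proof* By McMullen's upper bound theorem [23], (8) is the largest number of vertices of a $d$-dimensional polytope with at most $m$ facets. If $p$ sheets meet, Theorem 2.4 gives a member of $\mathcal Z(m,k)$ with $p$ components, and each component contains a vertex. Conversely, apply Theorem 2.3(b) to the vertex set of an extremal polytope. □

For $k=0$ and $k=1$, the number (8) equals $m$ and $\lfloor m^2/4\rfloor$, respectively.

We now return to the solution set. If $S\subset\mathbb R^n$ is a finite union of polyhedra, the *link* of $x\in S$ is the intersection of $S$ with a sufficiently small sphere about $x$.

**Corollary 2.2** *Let $L$ be a nonempty finite simplicial complex that is not homotopy equivalent to a suspension. Consider the convex piecewise linear problems, in any finite number of variables, whose Pareto solution set has a point with link homotopy equivalent to $L$. The least number of objectives of such a problem equals the least number of vertices of a simplicial complex homotopy equivalent to $L$.*

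*Proof* The hypothesis implies that $L$ is not contractible. One inequality therefore follows from Theorem 2.3(b) with $k=0$.

For the other, translate the point and its value to $0$. Replace $D$ by its tangent cone and $f$ by its directional derivative at $0$; then $Q$ is replaced by its tangent cone. Pareto optimality is a local property for convex problems, so $S$ and $E$ do not change near $0$.

The set $K:=\{v\in D:f(v)\le0\}=D\cap f^{-1}(0)$ is a convex cone. If $x\in S$ and $v\in K$, then $f(x+v)\le f(x)$, so equality holds and $x+v\in S$. Suppose that $v\in K$ and $-v\notin K$. Then $-v\notin S$, since otherwise $f(-v)=f(-v+v)=0$. The homotopy $(1-t)x+tv$ would contract $S\setminus\{0\}$, which is impossible.

Thus $K$ is a subspace and $S+K=S$. As the link is not a suspension, $K=\{0\}$. The set $\{x\in S:\|f(x)\|=1\}$ is then compact and homeomorphic to the link. The map $f$ sends it onto $\{y\in E:\|y\|=1\}$, with convex fibers $\{x\in D:f(x)\le y\}$. A continuous surjection between finite complexes with contractible, locally contractible fibers is a homotopy equivalence [24].

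So the link of the point $0$ in $E$ is homotopy equivalent to $L$. It is not a suspension, and hence $0$ is a vertex of $Q$. Theorem 2.3(a) with $k=0$ completes the proof. □

The vertex number in Corollary 2.2 is the *covering type* of Karoubi and Weibel [25]. It equals $6$ for the projective plane and $7$ for the torus. Thus a cone over a torus first occurs in the solution set of a convex piecewise linear problem with seven objectives.

*Example 2.2* Let $\varphi$ be the support function of a regular $p$-gon centered at $0\in\mathbb R^2$, where $p\ge3$. Multiply the midpoints of its edges by $1+\varepsilon$ to obtain points $a^1,\dots,a^p$. Take $D=\mathbb R^2$ and $f_i(x):=\varphi(x)-\langle a^i,x\rangle$.

A point $x$ is a Pareto solution iff $\partial\varphi(x)$ meets the interior of $\operatorname{conv}\{a^i\}$. For small $\varepsilon>0$, this interior meets every edge of the polygon and contains none of its vertices. So $S$ is a union of $p$ rays from the origin. By Corollary 2.2, this planar set needs $p$ convex piecewise linear objectives, although one nonconvex objective suffices.

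## 3 Realizations with the Global Weak Sharp Minimum Property

Following [3], the set $S$ has the *global weak sharp minimum property* iff there is a constant $\gamma\ge0$ such that

$$d(x,S)\le\gamma\big[d(f(x),f(S))+d(x,D)\big]\qquad\forall x\in X.$$

Requiring this property does not increase the number of objectives found in Sect. 2.1.

**Theorem 3.1** *Let $S$ and $m$ satisfy the equivalent conditions of Theorem 2.1 or of Theorem 2.2. Then the piecewise linear map $f:X\to\mathbb R^m$ realizing $S$ can be chosen so that $S_w=\operatorname{cl}S$ and, for some $\gamma\ge0$,*

$$d(x,S)\le\gamma\,d(f(x),f(S))\qquad\forall x\in X.$$

*Proof* First let $X=\mathbb R^n$, and put $u(x):=d(x,S)$. Each of the maps (2), (3) and $u(\cdot)e$ has the following property: for every $x\in X$, there is $x'\in D$ with

$$f(x)\ge f(x')+u(x)e.\tag{9}$$

If some $y\in f(S)$ satisfied $\|f(x)-y\|<u(x)$, then (9) would give $f(x')<y$, which is impossible. Hence $u(x)\le d(f(x),f(S))$.

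By (9), $S_w\subset\operatorname{cl}S$. The reverse inclusion holds because $S_w$ is closed.

For $X=X_0\times\mathbb R^n$, the distance to $X_0\times S'$ is at most a constant multiple of the distance from the second component to $S'$. The general case follows. □

We conclude with a reduction theorem. Example 2.2 shows that it has no counterpart in which convexity is preserved.

**Theorem 3.2** *Consider a piecewise linear problem on a polyhedron $D\subset\mathbb R^n$, $n\ge1$, with any number of objectives and with $S\ne\emptyset$. There is a piecewise linear problem on $D$ with $\max\{3,n+1\}$ objectives that has the same Pareto solution set and the global weak sharp minimum property. For every $n$, this number is the smallest possible, even if arbitrary continuous objectives are allowed and the weak sharp minimum property is not required.*

*Proof* The set $S$ is semilinear by [3, Theorem 2.1], and $\rho(S)\le n+1$ by Lemma 2.1. Theorems 2.1 and 3.1 give the required problem. The sets in Example 2.1 show that fewer objectives do not suffice. □
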